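\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Local Taxes Achieve Asymptotically Optimal Approximation in Polynomial Congestion Games with Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study congestion games in which each player aggregates the costs of at most $d$ resources by a symmetric norm. Their efficiency is governed by the largest ratio $D$ between the sum of a cost vector and its norm, which is $d^{1-1/p}$ for the $L_p$ norm. For polynomial costs of fixed degree $g$ with non-negative coefficients, we prove the following up to a factor of $1+o(1)$ as $D\to\infty$. The worst-case prices of anarchy and stability are $D^g$. A local tax, which ignores the players' strategy spaces, lowers the price of anarchy to an explicit value $\rho=\Theta(D^{g/(g+1)})$. Approximating the minimum social cost within a smaller factor is NP-hard. For bottleneck games with linear costs, the two values are $d$ and $\sqrt d/2$. For every class of non-decreasing costs with a bounded doubling ratio, we show that a proportional tax matches the NP-hardness factor up to a constant, even in acyclic networks.
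\end{abstract}

\section{Introduction}

A service that runs on many shared resources is rarely slowed down by the sum of their delays. Its performance depends mostly on the worst few of them. Feldotto, Leder and Skopalik~\cite{FLS17} capture this by congestion games with complementarities, in which a player's cost is an $L_p$ norm, or a more general aggregate, of her resource costs. Standard congestion games~\cite{RO73} and bottleneck games~\cite{BA07} are the two extreme cases.

Complementarities create a new source of inefficiency. A player who spreads over many resources congests all of them, but feels only a small share of the cost of each. A player whose cost is dominated by one resource feels that cost in full. A good allocation keeps these two kinds of use apart, and selfish players have little reason to do so.

This raises three questions. How inefficient are equilibria? How much of the loss can be recovered by taxes? And how much better could a planner do who controls all players but has to run in polynomial time? All three have sharp answers for additive costs. We answer them, asymptotically and including the leading constants, for polynomial costs and arbitrary symmetric norms. The last two questions turn out to have the same answer.

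\subsection{Related Work}

Feldotto et al.~\cite{FLS17} show that games with different $L_p$ norms need not have pure Nash equilibria. For linear costs, strategies of size at most $d$ and largest exponent $q$, they bound the price of anarchy by $O(D^2)$, where $D=d^{1-1/q}$. They ask whether methods designed for this model can improve their results. The existence of equilibria under non-additive aggregation is also studied in~\cite{FLS16,KU07,TA24}. Cole et al.~\cite{CDR12} consider non-atomic routing with a common $L_p$ norm. They show that in multicommodity networks the price of anarchy can be far larger than in the additive case. Work on the efficiency of atomic bottleneck games, such as~\cite{KST10}, mainly measures the largest cost, whereas we follow~\cite{FLS17} and measure the sum of the players' costs.

For additive polynomial costs, the price of anarchy~\cite{AL11,CK05} and the price of stability~\cite{CG16} are known exactly. Roughgarden's smoothness framework~\cite{RU15} extends price of anarchy bounds to coarse correlated equilibria, and our upper bounds are arguments of this kind. Taxes for atomic games are designed by Caragiannis et al.~\cite{CKK10} and by Bil\`o and Vinci~\cite{BV19}. Brown and Marden~\cite{BM17} analyze scaled marginal-cost taxes for non-atomic users with unknown price sensitivities. Our tax rate strikes a similar compromise between different kinds of users.

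The minimization of the social cost in additive games is studied in~\cite{MS18,MS12,RU14}. The work closest to ours is by Paccagnan and Gairing~\cite{PG21}. They determine the exact approximation threshold, which is the $(g+1)$-st Bell number for degree $g$, and attain it with taxes computed from the whole instance. Local taxes are slightly worse in that setting, with a factor of about $2.012$ instead of $2$ for linear costs~\cite{PCFM21}. From~\cite{PG21} we take the plan of matching a tax with a label cover reduction and of turning the tax into an algorithm by no-regret learning. Our basic gadget is a partition system in the sense of Feige~\cite{FE98}. The analyses in~\cite{PCFM21,PG21} rely on the social cost being a sum over resources, which fails in our model.

\subsection{Our Contribution}

We consider any finite set of symmetric norms and polynomial costs of degree at most $g$ with non-negative coefficients. Let $D$ be the largest ratio between the sum of a cost vector and its norm. The terms $o(1)$ refer to $D\to\infty$ for fixed $g$, uniformly over the set of norms.

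We first show that the worst-case prices of anarchy and stability are both $(1+o(1))D^g$ (Theorem~\ref{t-poa}). For linear costs, this replaces the quadratic bound of~\cite{FLS17} by a tight linear one.

Our main result identifies a number $\rho=\Theta(D^{g/(g+1)})$, given by a formula in the norms, with the following properties.
\begin{itemize}
\item A local tax, added to the aggregated costs, reduces the price of anarchy of coarse correlated equilibria to $(1+o(1))\rho$ (Theorem~\ref{t-tax}). For explicitly listed strategies and efficiently computable norms, this gives a randomized polynomial-time algorithm with the same factor (Corollary~\ref{c-alg}).
\item It is NP-hard to approximate the minimum social cost within $(1-o(1))\rho$. No local tax beats this factor either, without any complexity assumption (Theorem~\ref{t-hard}).
\end{itemize}
In particular, the loss under taxes is sublinear in $D$ for every degree. For $L_p$ norms with largest exponent $q>1$ we obtain
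\[
\rho=\left(\frac{g^g}{(g+1)^{g+1}}\right)^{\frac{g+1/q}{g+1}}\cdot d^{\frac{g}{g+1}\left(1-\frac1q\right)}+O(1).
\]

Finally, we consider arbitrary classes of non-decreasing costs with $c(2x)\le\kappa\,c(x)$. Up to a factor that depends only on $\kappa$, a proportional tax matches the NP-hardness factor (Theorem~\ref{t-general}). This holds even in acyclic networks, and even if the tax payments count as social cost.

\subsection{Model/Preliminaries}

A norm $f$ on $\mathbb{R}^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on non-negative vectors. We normalize $f(e_1)=1$ for the unit vector $e_1$. Throughout, $\F$ is a finite non-empty set of such norms.

An \emph{$\F$-game} has players $N=\{1,\dots,n\}$ and resources $R$ with non-negative, non-decreasing cost functions $c_r$. Player $i$ has a norm $f_i\in\F$ and a strategy space $\Sigma_i\subseteq 2^R$ whose members have size at most $d$. In a state $S=(S_1,\dots,S_n)$, the load $n_r(S)$ is the number of players who use $r$, and
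\[
c_i(S)=f_i\big((c_r(n_r(S)))_{r\in S_i}\big),\qquad \cost(S)=\sum_{i\in N}c_i(S).
\]
Short vectors are padded with zeros. We write $\OPT=\min_S\cost(S)$. The game has \emph{degree $g$}, for an integer $g\ge1$, if $c_r(x)=\sum_{k=0}^g a_{rk}x^k$ with all $a_{rk}\ge0$.

Let $D=\max_{f\in\F}d/f(\one)\in[1,d]$, where $\one$ is the all-ones vector. Averaging a vector $y\ge0$ over its cyclic shifts gives
\begin{equation}\label{e-D}
\textstyle\sum_j y_j\le D\cdot f(y)\qquad\text{for all } f\in\F.
\end{equation}
Let $\W_f=\{w\ge0 \mid \langle w,y\rangle\le f(y)\text{ for all }y\ge0\}$. This is a compact, permutation-invariant subset of $[0,1]^d$. By norm duality,
\begin{equation}\label{e-dual}
f(y)=\max_{w\in\W_f}\langle w,y\rangle\qquad\text{for all }y\ge0.
\end{equation}

A \emph{local tax} assigns to each resource a function $\tau_r\ge0$ of its load that is determined by $c_r$. The rule may depend on $\F$ and on the class of cost functions, but not on the game. Taxes are payments and therefore add up, so player $i$ minimizes
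\[
\bar c_i(S)=c_i(S)+\sum_{r\in S_i}\tau_r(n_r(S)).
\]
They are not part of $\cost(S)$. A distribution over states is a \emph{coarse correlated equilibrium (CCE)} if $\mathbb{E}[\bar c_i(S)]\le\mathbb{E}[\bar c_i(S_i',S_{-i})]$ for all $i$ and $S_i'\in\Sigma_i$. Every pure or mixed Nash equilibrium is a CCE. The \emph{price of anarchy} is the largest ratio $\mathbb{E}[\cost(S)]/\OPT$ of a CCE. The \emph{price of stability} is the smallest such ratio of a mixed Nash equilibrium.

We fix an optimal state $S^*$ with loads $o_r$ and define
\[
\Delta(S)=\sum_{i\in N}\big(\bar c_i(S_i^*,S_{-i})-\bar c_i(S)\big).
\]
Every CCE satisfies $\mathbb{E}[\Delta(S)]\ge0$.

\section{Efficiency of Equilibria}

The bound in~\cite{FLS17} replaces each norm by the sum of the costs. We instead linearize the norm at the cost vector that the player faces when she deviates. All our upper bounds start from the resulting inequality.

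\begin{lemma}\label{l-basic}
Let the taxes be non-decreasing and let $S$ be a state with loads $n_r$. There are vectors $(w_{ir})_{r\in S_i^*}\in\W_{f_i}$ such that the numbers $W_r=\sum_{i:\,r\in S_i^*}w_{ir}$ satisfy $W_r\le o_r$, $\sum_r W_r\,c_r(o_r)\le\OPT$, and
\begin{equation}\label{e-basic}
\cost(S)+\Delta(S)\le\sum_{r\in R}\Big(W_r\,c_r(n_r+1)+o_r\,\tau_r(n_r+1)-n_r\,\tau_r(n_r)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $w_i$ attain the maximum in~\eqref{e-dual} for the vector $(c_r(n_r+1))_{r\in S_i^*}$. By monotonicity,
\[
\bar c_i(S_i^*,S_{-i})\le\sum_{r\in S_i^*}\big(w_{ir}\,c_r(n_r+1)+\tau_r(n_r+1)\big).
\]
Summing over $i$ and using $\sum_i\bar c_i(S)=\cost(S)+\sum_r n_r\tau_r(n_r)$ gives~\eqref{e-basic}. The other claims follow from $w_{ir}\le1$ and $\sum_{r\in S_i^*}w_{ir}c_r(o_r)\le c_i(S^*)$.
\end{proof}

Without taxes, even the best equilibrium can lose a factor of about $D^g$.

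\begin{theorem}\label{t-poa}
For all $g\ge1$ and $\epsilon>0$ there is a constant $C$ such that the following holds for every $\F$ with $D\ge2$.
\begin{enumerate}
\item[(a)] Every untaxed $\F$-game of degree $g$ has a price of anarchy of at most $(1+\epsilon)D^g+C$.
\item[(b)] Some untaxed $\F$-game of degree $g$ has a unique Nash equilibrium, which is pure and costs at least $(1-\epsilon)\frac{(D-1)^{g+1}}{D}\cdot\OPT$.
\end{enumerate}
\end{theorem}

\section{Efficiency under Local Taxes}

We now define the threshold. A \emph{type} is a triple $(f,w,y)$ with $f\in\F$, $w\in\W_f$, $y\ge0$ and $f(y)\le1$. One should think of $y$ as the cost vector of a player in the optimum, and of $w_j$ as her sensitivity to the $j$-th resource. Let $\gamma_k=k^k/(k+1)^{k+1}$ and $\gamma=\gamma_g$. We define
\[
\Lambda(\theta)=\max_{(f,w,y)}\ \sum_{j=1}^d\big(w_j^{g+1}+\theta^{g+1}\big)\,y_j
\qquad\text{and}\qquad
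\rho=\gamma\cdot\inf_{\theta>0}\frac{\Lambda(\theta)}{\theta^{g}}.
\]
With a type we associate the numbers $P=\sum_j w_j^{g+1}y_j\le1$ and $Q=\sum_j y_j\le D$. Let $\mathcal{K}\subseteq\mathbb{R}^2$ be the convex hull of these pairs $(P,Q)$. It is compact.

\begin{lemma}\label{l-rho}
We have $\gamma\, D^{g/(g+1)}\le\rho\le(\gamma D)^{g/(g+1)}$. The infimum is attained at a rate $\theta_*$ with $\frac1{2D}\le\theta_*^{g+1}\le\frac{g+1}D$. Moreover, there is a point $(P_*,Q_*)\in\mathcal{K}$ with $P_*\ge\frac1{g+1}$, $Q_*\ge \frac D2$ and
\begin{equation}\label{e-primal}
\rho=\left(\frac g{g+1}\right)^{g}P_*^{\frac1{g+1}}\left(\frac{Q_*}{g}\right)^{\frac g{g+1}}.
\end{equation}
\end{lemma}

The rate $\theta_*$ determines the tax, and the point $(P_*,Q_*)$ determines the hard instances. For $L_p$ norms the threshold has an almost closed form.

\begin{proposition}\label{p-lp}
If $\F$ consists of $L_p$ norms with largest exponent $q\in(1,\infty]$, then $D=d^{1-1/q}$ and
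\[
0\le\rho-\gamma^{\frac{g+1/q}{g+1}}\cdot D^{\frac g{g+1}}\le\tfrac14 .
\]
\end{proposition}

Let $\theta_g=\theta_*$ and $\theta_k=D^{-1/(k+1)}$ for $1\le k<g$. For an integer $x_0\ge1$ we consider the local tax
\begin{equation}\label{e-tax}
\tau_r(x)=\min\Big\{1,\frac x{x_0}\Big\}\cdot\sum_{k=1}^g\theta_k\,a_{rk}\,x^k .
\end{equation}
It charges a small fixed fraction of each monomial, with a discount at low loads.

\begin{theorem}\label{t-tax}
For all $g\ge1$ and $\epsilon>0$ there are $x_0$ and $D_0$ such that the following holds for every $\F$ with $D\ge D_0$. Under the tax~\eqref{e-tax}, every state $S$ of every $\F$-game of degree $g$ satisfies
\[
\cost(S)+\Delta(S)\le(1+\epsilon)\,\rho\cdot\OPT .
\]
In particular, the price of anarchy is at most $(1+\epsilon)\rho$.
\end{theorem}

In the proof, the term $-n_r\tau_r(n_r)$ in~\eqref{e-basic} eliminates the load $n_r$. Convexity then splits the remaining expression among the players, and the share of player $i$ is controlled by $\Lambda(\theta_*)\,c_i(S^*)$. The discount prevents the difference between $n_r$ and $n_r+1$ from affecting the leading constant.

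\section{Computation of Approximate Optima}

In this section $g$ and $\F$ are fixed, and the strategy spaces are listed explicitly in the input. The tax gives an algorithm by the standard no-regret argument~\cite{PG21,RU15}.

\begin{corollary}\label{c-alg}
For all $g\ge1$ and $\epsilon>0$ there is a $D_0$ such that the following holds. If $D\ge D_0$ and the norms in $\F$ can be evaluated in polynomial time, then a randomized polynomial-time algorithm finds a state of expected cost at most $(1+\epsilon)\rho\cdot\OPT$ in every $\F$-game of degree $g$.
\end{corollary}

\begin{proof}
We use Theorem~\ref{t-tax} with $\epsilon/2$, and take $D_0$ so large that $\rho\ge1$ and $\theta_*\le1$. Call $f_i((c_r(1))_{r\in S_i})$ the solo cost of $S_i$. Let $Z$ be the maximum, over the players, of their smallest solo cost. Since $c_r(n)\le n^gc_r(1)$, we have $Z\le\OPT\le n^{g+1}Z$. If $Z=0$, the strategies of smallest solo cost form an optimum. Otherwise we delete all strategies of solo cost above $n^{g+1}Z$, which does not affect $S^*$. As $\tau_r\le c_r$, all values $\bar c_i(S)$ are now at most $Z'=(1+D)n^{2g+1}Z$.

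Let all players run the exponential weights algorithm in the taxed game for $T$ rounds. The expected average regret of player $i$ against any fixed strategy is $O(Z'\sqrt{\log|\Sigma_i|/T})$~\cite[Ch.~4]{CL06}. Polynomially many rounds and bits of precision make it at most $\epsilon Z/(2n)$. The expected average of $\Delta$ over the visited states is then at least $-\epsilon\,\OPT/2$. By Theorem~\ref{t-tax}, the cheapest visited state meets the bound.
\end{proof}

We now show that neither a better algorithm nor a better local tax is possible.

\begin{theorem}\label{t-hard}
For all $g\ge1$ and $\epsilon\in(0,1)$ there is a $D_0$ such that the following holds for every $\F$ with $D\ge D_0$, already for cost functions of the form $a\,x^g$.
\begin{enumerate}
\item[(a)] It is NP-hard to approximate $\OPT$ in $\F$-games within a factor of $(1-\epsilon)\rho$.
\item[(b)] Some $\F$-game has, under every local tax, a mixed Nash equilibrium of expected cost at least $(1-\epsilon)\rho\cdot\OPT$.
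\end{enumerate}
\end{theorem}

The construction has two parts. The first is a gadget in which it is hard to separate two kinds of use. An \emph{$h$-gadget with parameters $(\nu,m)$} consists of resources, $\nu$ \emph{light roles} and $\nu gh/m$ \emph{heavy roles}. Each role has a list of options. An option of a light role is a single resource, and an option of a heavy role is a set of $m$ resources. When every role has picked an option, the load of a resource is the number of roles that use it. The gadget is \emph{separable} if, for some choice of options, every light role is alone on its resource and all loads are at most $h$.

\begin{lemma}\label{l-gadget}
For all $g\ge1$ and $\delta>0$ there are integers $m,t\ge1$ with the following property. For every fixed positive multiple $h$ of $t$, a 3-CNF formula $\varphi$ can be transformed in polynomial time into an $h$-gadget $G(h)$ with parameters $(\nu,m)$, where $\nu$ does not depend on $h$ and each role has a constant number of options, such that:
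\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then $G(h)$ is separable.
\item[(ii)] Otherwise, for every choice of options, the $g$-th power of the load seen by a light role is on average at least $(1-\delta)\big(\frac{gh}{g+1}\big)^g$.
\end{enumerate}
\end{lemma}

If every player held roles of only one kind, the optimum would pay for the light and the heavy roles separately, and in general we would miss the constant in $\rho$. The second part of the construction therefore lets a player be heavy in cheap gadgets and light in expensive ones. We arrange the gadgets on a geometric range of scales, so that the optimal cost vector of each player follows a prescribed type.

\begin{proof}[Proof of Theorem~\ref{t-hard}]
(a) Let $\delta>0$ be a small rational number, let $b=1+\delta$, and take $m,t$ from Lemma~\ref{l-gadget}. The constants in $O(\delta)$ depend only on $g$. We assume that $D$ is large in terms of $g$, $\delta$, $m$ and $t$.

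\emph{Slots.} The point $(P_*,Q_*)$ is a convex combination of the pairs of finitely many types. Hence there is a list of $K$ types, with repetitions, whose average values of $P$ and $Q$ are at least $(1-\delta)P_*$ and $(1-\delta)Q_*$. In each of them we round the positive entries of $y$ down to integer powers of $b$. They remain types, and $P$ and $Q$ shrink by a factor of at most $b$.

Consider a type $(f,w,y)$ of the list. Each coordinate $j$ with $y_j>0$ and $w_j\ge\delta$ is a \emph{light slot}. Since $\langle w,y\rangle\le1$, the light slots contribute at most $1/\delta$ to $Q$, and the other coordinates contribute at most $\delta^g$ to $P$. We sort the other coordinates with $y_j>0$ by decreasing $y_j$, cut them into blocks of $m$, and discard an incomplete last block. Each block $B$ is a \emph{heavy slot}, and $y_B$ denotes its smallest entry. All entries are at most $1$, and $y_B$ bounds every entry that follows $B$. So $m\sum_By_B$ falls short of the sum of the sorted entries by at most $m$.

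From now on, $j$ and $B$ range over the slots of all $K$ types. Using $P_*\ge\frac1{g+1}$ and $Q_*\ge\frac D2$, we get
\begin{align*}
\hat P&:=\frac1K\sum_j w_j^{g+1}y_j\ge(1-O(\delta))P_*,\\
\hat Q&:=\frac mK\sum_B y_B\ge(1-O(\delta))Q_*.
\end{align*}
Define $\lambda$ by $\lambda^{g+1}=\hat Q/(b^2g\hat P)$, and let $h_j$ be $\lambda w_j$ rounded down to a multiple of $t$. Since $\hat P\le1$, the number $\lambda$ grows without bound in $D$. As $w_j\ge\delta$, we may assume $h_j\ge(1-\delta)\lambda w_j$. Let $H_j$ be $h_j^g$ rounded up to an integer power of $b$. Then
\begin{equation}\label{e-supply}
\frac gm\sum_j y_j\,H_j\,h_j\le\frac{bg}{m}\,\lambda^{g+1}K\hat P=\frac1b\sum_By_B .
\end{equation}

\emph{Players and gadgets.} Let the integer $e_0\ge1$ bound the absolute values of the base-$b$ exponents of all $y_j$, $y_B$ and $H_j$, and let $T=\lceil 6e_0/\delta\rceil$. Nothing so far depends on the input formula $\varphi$. Let $M$ be a large constant multiple of $\nu$ such that $Mb^{-s}/\nu$ is an integer for $s=1,\dots,T$.

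For each type $(f,w,y)$ of the list and each \emph{scale} $s\in\{1,\dots,T\}$, we create $Mb^{-s}$ players with norm $f$. Each of them owns one copy of every slot of her type. Her copy of the heavy slot $B$ has the \emph{budget} $b^sy_B$.

A scale $s$ is \emph{inner} if $3e_0<s\le T-3e_0$. For each light slot $j$ and each inner scale $s$, we create $Mb^{-s}/\nu$ disjoint copies of $G(h_j)$. Their resources have the cost function $b^sy_j\,x^g$. Their light roles are given to the $Mb^{-s}$ copies of slot $j$ at scale $s$. Each of their heavy roles \emph{requests} a heavy slot of budget $b^sy_jH_j$.

\emph{Filling the heavy roles.} Fix a requested budget $\omega$. For each $j$, at most one scale $s$ satisfies $b^sy_jH_j=\omega$. It causes at most $Mb^{-s}gh_j/m=\frac M\omega\cdot\frac gm\,y_jH_jh_j$ requests. By~\eqref{e-supply}, the total number of requests for $\omega$ is at most $\frac M{b\omega}\sum_By_B$.

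On the other hand, $\omega$ is requested by an inner scale. So for every $B$ we have $\omega/y_B=b^{s'}$ with $1\le s'\le T$, and there are exactly $\frac M\omega\sum_By_B$ heavy slots of budget $\omega$. The surplus is thus at least a positive constant times $M$.

We fill the heavy roles one at a time. Each gets an unused slot of the requested budget whose owner has no role in the same gadget yet. The last condition excludes only $O(\nu)$ slots, because a gadget has $O(\nu)$ roles and a player has at most $d$ slots. Hence the procedure succeeds if the constant $M/\nu$ is large enough.

A strategy of a player picks one option for each of her roles and is the union of these options. Her roles lie in different gadgets and her slots occupy disjoint coordinates. So the union is disjoint and has size at most $d$. Players without a role are deleted. Each player has a constant number of strategies, and the game is constructed in polynomial time.

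\emph{Satisfiable formulas.} Use the separating choice in every gadget, and consider a player of type $(f,w,y)$ and scale $s$. The resource for her light slot $j$, if there is one, costs $b^sy_j$. Each resource for her heavy slot $B$ costs at most the requested budget, which equals $b^sy_B$. Her cost vector is therefore dominated by $b^sy$, and she pays at most $b^s$. This gives
\[
\OPT\le KTM .
\]

\emph{Unsatisfiable formulas.} Consider any state. By~\eqref{e-dual}, a player of inner scale pays at least the sum, over her light slots $j$, of $w_j$ times the cost of the resource picked for $j$. We sum over these players and apply Lemma~\ref{l-gadget}(ii) to every gadget. The cost of the state is at least
\begin{align*}
(T-6e_0)\,M(1-\delta)\sum_jw_jy_j\Big(\frac{gh_j}{g+1}\Big)^g
&\ge(1-O(\delta))\,KTM\Big(\frac{g\lambda}{g+1}\Big)^g\hat P\\
&\ge(1-O(\delta))\,KTM\cdot\rho .
\end{align*}
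The last step uses $\lambda^g\hat P=\hat P^{1/(g+1)}\big(\hat Q/(b^2g)\big)^{g/(g+1)}$ and~\eqref{e-primal}. Choosing $\delta$ small in terms of $g$ and $\epsilon$ proves (a).

(b) We use the same construction with a simpler $h$-gadget, which has parameters $(1,g)$, and with $t=1$. It has $g+1$ resources, one light role that may pick any of them, and $h$ heavy roles that may each pick any $g$ of them. It is separable, so $\OPT\le KTM$.

Let all roles pick their options independently and uniformly at random. By Jensen's inequality, the bound in Lemma~\ref{l-gadget}(ii) holds in expectation. The expected cost is therefore at least $(1-O(\delta))KTM\rho$. It remains to see that this profile is an equilibrium. The resources of a gadget have the same cost function and hence the same tax. For a fixed player, the loads caused by the others are exchangeable within each gadget and independent across gadgets. As she has at most one role per gadget, all her strategies have the same expected value of $\bar c_i$.
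\end{proof}

\section{General Cost Functions and Network Games}

If we give up the leading constant, the match between taxes and hardness extends beyond polynomials. It also extends to \emph{network games}, in which the resources are the edges of a directed graph and the strategies of a player are all paths between her two terminals.

Let $\mathcal{C}$ be a non-empty class of positive non-decreasing functions on the positive integers such that $c(2x)\le\kappa\,c(x)$ for all $c\in\mathcal{C}$ and all $x$. We also allow resources of cost zero. Define
\[
\sigma=\sup_{c\in\mathcal{C}}\ \sup_{1\le x\le y}\ \min\Big\{\frac{c(y)}{c(x)},\ \frac{Dx}{y}\Big\}\in[1,D].
\]
For polynomials of degree $g$ with non-negative coefficients we get $\sigma=D^{g/(g+1)}$. For $c(x)=\log(1+x)$ we get $\sigma=\Theta(1+\log D)$.

\begin{theorem}\label{t-general}
For every $\kappa\ge1$ there are $C,\alpha>0$ such that the following holds for every $\F$ and every class $\mathcal{C}$ as above.
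\begin{enumerate}
\item[(a)] Consider an $\F$-game with costs from $\mathcal{C}$ and the tax $\tau_r=\theta c_r$, where $\theta=4\kappa\sigma/D$. In every CCE, the expected sum of the social cost and all tax payments is at most $C\sigma\cdot\OPT$.
\item[(b)] If $\alpha\sigma>1$, it is NP-hard to approximate $\OPT$ within a factor of $\alpha\sigma$. This holds even in acyclic network games in which all players have the same norm from $\F$ and all edges of non-zero cost have the same cost function from $\mathcal{C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We bound the terms of~\eqref{e-basic}. Consider a resource with cost function $c\in\mathcal{C}$ and $o=o_r\ge1$, and write $x=n_r$ and $W=W_r$. If $x<o$, then $c(x+1)\le c(o)$. If $x\ge o$, then $c(x+1)\le\kappa c(x)$, and the definition of $\sigma$ gives $c(x)\le\sigma c(o)$ or $o\le\sigma x/D$. Since $W\le o$, in all cases
\[
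W\,c(x+1)\le\kappa\sigma\,W\,c(o)+\tfrac\theta4\,x\,c(x).
\]
Next, let $\kappa'=\kappa^{\lceil\log_2(5\kappa)\rceil}$. We have $x\ge4\kappa o$ or $x+1\le5\kappa o$, so
\[
\theta\, o\,c(x+1)\le\theta\kappa'\,o\,c(o)+\tfrac\theta4\,x\,c(x).
\]
For all other resources both left-hand sides vanish. By~\eqref{e-D}, $\sum_ro_rc_r(o_r)\le D\cdot\OPT$. Lemma~\ref{l-basic} now gives
\[
\cost(S)+\Delta(S)+\frac12\sum_rn_r\tau_r(n_r)\le\kappa(1+4\kappa')\,\sigma\cdot\OPT,
\]
and we take expectations.

(b) We use the following result of Feige~\cite{FE98} on 3-CNF formulas in which each clause has three distinct variables and each variable occurs five times. For some $\delta_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.

Let $\alpha=\delta_0/(23\kappa)$. Then $\alpha\sigma>1$ implies $d>23$, so $M=\lfloor d/5\rfloor$ satisfies $M\ge2$ and $d\le10M$. Fix $f\in\F$ with $f(\one)=d/D$. Fix $c$, $x$ and $y$ for which the minimum in the definition of $\sigma$ is at least $\sigma/2$.

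Consider a formula with $k$ clauses, and hence at most $k$ variables, and make $M$ copies of each clause. Each variable gets $y$ players and two terminals. The terminals are joined by two internally disjoint paths, one for each of its literals. The path of a literal has one edge of cost $c$ for each clause copy that contains the literal. If there is no such copy, the path is a single edge of cost zero.

Each clause copy gets $x$ players and its own source and sink. Edges of cost zero lead from its source to the tails of its three edges, and from their heads to its sink. The network is acyclic. A variable player has exactly two paths, each of length at most $5M\le d$. Since $M\ge2$, a clause player has exactly three paths, each with one edge of non-zero cost.

If the formula is satisfiable, route the variable players along the false literals and the clause players through true literals. The cost is at most
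\[
k\,y\,\frac dD\,c(y)+kMx\,c(x)\le kMx\,c(y)\Big(\frac{10y}{Dx}+\frac{c(x)}{c(y)}\Big)\le\frac{22}\sigma\,kMx\,c(y).
\]
In the other case, consider any state. For each variable, declare false one literal whose path carries at least $y/2$ variable players. At least $\delta_0k$ clauses are violated. Each of their players pays at least $c(\lceil y/2\rceil)\ge c(y)/\kappa$, so the cost is at least $\frac{\delta_0}\kappa kMx\,c(y)$. The ratio of the two bounds exceeds $\alpha\sigma$.
\end{proof}

For polynomials, part (a) shows that taxes reduce the worst-case loss from order $D^g$ to order $D^{g/(g+1)}$ even if the revenue is thrown away.

\section{Conclusion}

For polynomial costs and strong complementarities, a tax that looks only at a single resource achieves asymptotically the best worst-case factor possible in polynomial time, unless NP has efficient randomized algorithms. Three questions remain open. The first is the exact threshold for bounded $D>1$; at $D=1$ it is a Bell number~\cite{PG21}. The second is whether the leading constant of Theorem~\ref{t-hard} also holds in networks. The third is whether the factor of Corollary~\ref{c-alg} can be reached in polynomial time when the strategies are given implicitly as paths.

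\begin{thebibliography}{99}

\bibitem{AL11} Aland, S., Dumrauf, D., Gairing, M., Monien, B., Schoppmann, F.: Exact price of anarchy for polynomial congestion games. SIAM Journal on Computing 40(5) (2011)

\bibitem{ALMSS98} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM 45(3) (1998)

\bibitem{BA07} Banner, R., Orda, A.: Bottleneck routing games in communication networks. IEEE Journal on Selected Areas in Communications 25(6) (2007)

\bibitem{BV19} Bil\`o, V., Vinci, C.: Dynamic taxes for polynomial congestion games. ACM Transactions on Economics and Computation 7(3) (2019)

\bibitem{BM17} Brown, P.N., Marden, J.R.: The robustness of marginal-cost taxes in affine congestion games. IEEE Transactions on Automatic Control 62(8) (2017)

\bibitem{CKK10} Caragiannis, I., Kaklamanis, C., Kanellopoulos, P.: Taxes for linear atomic congestion games. ACM Transactions on Algorithms 7(1) (2010)

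\bibitem{CL06} Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)

\bibitem{CG16} Christodoulou, G., Gairing, M.: Price of stability in polynomial congestion games. ACM Transactions on Economics and Computation 4(2) (2016)

\bibitem{CK05} Christodoulou, G., Koutsoupias, E.: The price of anarchy of finite congestion games. In: STOC (2005)

\bibitem{CDR12} Cole, R., Dodis, Y., Roughgarden, T.: Bottleneck links, variable demand, and the tragedy of the commons. Networks 60(3) (2012)

\bibitem{FE98} Feige, U.: A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45(4) (1998)

\bibitem{FLS16} Feldotto, M., Leder, L., Skopalik, A.: Congestion games with mixed objectives. In: COCOA (2016). arXiv:1607.05143

\bibitem{FLS17} Feldotto, M., Leder, L., Skopalik, A.: Congestion games with complementarities. In: CIAC (2017). arXiv:1701.07304

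\bibitem{KST10} de Keijzer, B., Sch\"afer, G., Telelis, O.: On the inefficiency of equilibria in linear bottleneck congestion games. In: SAGT (2010)

\bibitem{KU07} Kukushkin, N.S.: Congestion games revisited. International Journal of Game Theory 36(1) (2007)

\bibitem{MS18} Makarychev, K., Sviridenko, M.: Solving optimization problems with diseconomies of scale via decoupling. Journal of the ACM 65(6) (2018)

\bibitem{MS12} Meyers, C.A., Schulz, A.S.: The complexity of welfare maximization in congestion games. Networks 59(2) (2012)

\bibitem{PCFM21} Paccagnan, D., Chandan, R., Ferguson, B.L., Marden, J.R.: Optimal taxes in atomic congestion games. ACM Transactions on Economics and Computation 9(3) (2021). arXiv:1911.09806

\bibitem{PG21} Paccagnan, D., Gairing, M.: In congestion games, taxes achieve optimal approximation. In: EC (2021). arXiv:2105.07480

\bibitem{RA98} Raz, R.: A parallel repetition theorem. SIAM Journal on Computing 27(3) (1998)

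\bibitem{RO73} Rosenthal, R.W.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2(1) (1973)

\bibitem{RU14} Roughgarden, T.: Barriers to near-optimal equilibria. In: FOCS (2014)

\bibitem{RU15} Roughgarden, T.: Intrinsic robustness of the price of anarchy. Journal of the ACM 62(5) (2015)

\bibitem{TA24} Takazawa, K.: Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861 (2024)

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{t-poa}}
\begin{proof}
(a) Let $\beta=(1+\epsilon)^{1/(g+1)}$. Choose $C'$ such that $(x+1)^k\le\beta x^k+C'$ for all $x\ge0$ and $0\le k\le g$. By the inequality of arithmetic and geometric means,
\[
\beta W_r\,n_r^k\le\frac k{k+1}\cdot\frac{n_r^{k+1}}D+\frac{D^k(\beta W_r)^{k+1}}{k+1}
\le\frac g{g+1}\cdot\frac{n_r^{k+1}}D+\frac{(1+\epsilon)D^g}{g+1}\,W_r\,o_r^k .
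\]
The second step uses $W_r\le o_r$ and the fact that $D^k/(k+1)$ is non-decreasing in $k$ for $D\ge2$. We multiply by $a_{rk}$ and sum over $r$ and $k$. By~\eqref{e-D}, $\sum_rn_rc_r(n_r)\le D\cdot\cost(S)$. Moreover, $\sum_rW_rc_r(1)\le\sum_rW_rc_r(o_r)\le\OPT$. Lemma~\ref{l-basic} with $\tau_r=0$ thus gives
\[
\cost(S)+\Delta(S)\le\frac g{g+1}\cost(S)+\Big(\frac{(1+\epsilon)D^g}{g+1}+C'\Big)\OPT .
\]
Taking expectations proves (a) with $C=(g+1)C'$.

(b) All players use a norm $f\in\F$ with $F:=f(\one)=d/D$. Let $h=\lceil D\rceil-1$, so that $h\ge D-1$ and $d/h>F$. For $j=1,\dots,T$, level $j$ has $N_j=d^{T-j}h^j$ players, divided into groups of $h$. Each group has its own $d$ resources with cost function $a_jx^g$, where $a_j=(d/h)^j$. These resources form the \emph{wide} strategy of each member of the group. Note that $N_ja_j=d^T$.

Level $j+1$ has $N_{j+1}d/h=N_j$ resources. We assign them bijectively to the players of level $j$. The single assigned resource is the player's \emph{narrow} strategy. The players of level $T$ have only their wide strategy.

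No load exceeds $h+1$, so the wide strategy costs a player of level $j$ at most $Fa_j(h+1)^g$. If all players of level $j+1$ play wide, her narrow strategy costs $a_{j+1}(h+1)^g$, which is strictly more. By downward induction, the only Nash equilibrium is the state in which everybody plays wide. Its cost is $Td^TFh^g$.

Now let all players below level $T$ play narrow. Each level $j\le T-2$ pays $N_ja_{j+1}=d^{T+1}/h$ in total. Each of the last two levels pays at most $(h+1)^g$ times this amount. As $T\to\infty$, the ratio of the two costs tends to $Fh^{g+1}/d\ge(D-1)^{g+1}/D$.
\end{proof}

\subsection{Proof of Lemma~\ref{l-rho}}
\begin{proof}
We have $\Lambda(\theta)=\max_{(P,Q)\in\mathcal{K}}(P+\theta^{g+1}Q)$. The choice $w=y=e_1$ gives $P=Q=1$, and the choice $y=\one/f(\one)$ gives $Q=D$ for a suitable $f$. Hence
\begin{equation}\label{e-sandwich}
\max\{1,\theta^{g+1}D\}\le\Lambda(\theta)\le1+\theta^{g+1}D .
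\end{equation}
After division by $\theta^g$, the left side is at least $D^{g/(g+1)}$. For $\theta^{g+1}=g/D$, the right side becomes $\gamma^{-1/(g+1)}D^{g/(g+1)}$. This proves the bounds on $\rho$.

Let $(P_*,Q_*)$ maximize $PQ^g$ on $\mathcal{K}$. Both coordinates are positive. As $\mathcal{K}$ is convex, first-order optimality gives $P/P_*+gQ/Q_*\le g+1$ on $\mathcal{K}$. Define $\theta_*$ by $\theta_*^{g+1}=gP_*/Q_*$. Then $\Lambda(\theta_*)=(g+1)P_*$. For every $\theta>0$,
\[
\theta^{-g}\Lambda(\theta)\ge\theta^{-g}P_*+\theta\, Q_* .
\]
The right side is minimized at $\theta_*$, where equality holds. So $\rho=\gamma(g+1)\theta_*^{-g}P_*$, which is~\eqref{e-primal}.

Finally,~\eqref{e-sandwich} gives $(g+1)P_*\ge1$ and $(g+1)P_*\ge\theta_*^{g+1}D$. The second inequality yields $Q_*\ge\frac{g}{g+1}D\ge\frac D2$ and $\theta_*^{g+1}\le\frac{g+1}D$. The first yields $\theta_*^{g+1}\ge\frac{g}{(g+1)D}\ge\frac1{2D}$.
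\end{proof}

\subsection{Proof of Proposition~\ref{p-lp}}
\begin{proof}
Let $p'$ and $q'$ be the conjugate exponents of $p$ and $q$, so that $p'\ge q'$ and $D=d^{1/q'}$. Write $u=\theta^{g+1}$ and $\Lambda_0(\theta)=(1+d\,u^{q'})^{1/q'}$. By H\"older duality, $\Lambda(\theta)$ is the maximum of $\|(w_j^{g+1}+u)_j\|_{p'}$ over all $L_p\in\F$ and all $w\ge0$ with $\|w\|_{p'}\le1$. The choice $p=q$, $w=e_1$ shows $\Lambda\ge\Lambda_0$.

For the other direction, note that
\[
w_j^{g+1}+u=\max\{w_j,\theta\}^{g+1}+\min\{w_j,\theta\}^{g+1}\le\max\{w_j,u\}+\theta^gw_j .
\]
The $L_{p'}$ norm of $(\max\{w_j,u\})_j$ is at most that of $(1,u,\dots,u)\in\mathbb{R}^{d+1}$, which is at most $\Lambda_0(\theta)$. Therefore $\Lambda\le\Lambda_0+\theta^g$. So $\rho$ exceeds $\gamma\min_\theta\theta^{-g}\Lambda_0(\theta)$ by an amount between $0$ and $\gamma\le\frac14$. With $s=d\,u^{q'}$ we have
\[
\theta^{-g}\Lambda_0(\theta)=D^{\frac g{g+1}}\Big((1+s)\,s^{-\frac g{g+1}}\Big)^{1/q'} .
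\]
The expression in parentheses is minimized at $s=g$, with value $\gamma^{-1/(g+1)}$. The claim follows from $1-\frac1{(g+1)q'}=\frac{g+1/q}{g+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-tax}}
\begin{proof}
Choose an integer $\ell\ge1$ with $\beta:=(1+1/\ell)^{(g+1)^2}\le1+\epsilon/2$, and let $x_0=\lceil\ell^{g+1}/\gamma\rceil$. We assume $D\ge g+1$, so that all $\theta_k\le1$.

\emph{A single monomial.} Fix $1\le k\le g$ and let $\phi(x)=x^k\min\{1,x/x_0\}$. We claim that for all integers $x,o\ge0$ and all real $u\ge0$,
\begin{equation}\label{e-mono}
u(x+1)^k+o\,\phi(x+1)-x\,\phi(x)\le\beta\gamma_k(u+o)^{k+1}+x_0^k\,u .
\end{equation}
We use the inequality $vx^k-x^{k+1}\le\gamma_kv^{k+1}$ for $v,x\ge0$, which follows by maximizing over $x$.

If $x\ge x_0$, the left side of~\eqref{e-mono} is at most $(1+1/\ell)^k(u+o)x^k-x^{k+1}$, and the claim follows. If $x<x_0$, then $u(x+1)^k\le x_0^ku$, and it remains to bound the other two terms. For $\ell\le x<x_0$ they equal
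\[
\frac x{x_0}\Big(\big(1+\tfrac1x\big)^{k+1}o\,x^k-x^{k+1}\Big)\le\beta\gamma_k\,o^{k+1}.
\]
For $x<\ell$ they are at most $o\,\ell^{k+1}/x_0\le\gamma\, o\le\gamma_k\,o^{k+1}$, because $\gamma_k$ decreases in $k$. This proves~\eqref{e-mono}.

\emph{Summing over the resources.} We apply~\eqref{e-mono} with $x=n_r$, $o=o_r$ and $u=W_r/\theta_k$, multiply by $\theta_ka_{rk}$, and insert the result into~\eqref{e-basic}. The terms $x_0^ka_{rk}W_r$, together with the untaxed terms $a_{r0}W_r$, add up to at most $x_0^g\,\OPT$. We obtain
\[
\cost(S)+\Delta(S)\le x_0^g\,\OPT+\beta\sum_{k=1}^g\gamma_k\,\theta_k^{-k}A_k,
\]
where $A_k=\sum_ra_{rk}(W_r+\theta_ko_r)^{k+1}$.

\emph{Splitting among the players.} The number $W_r+\theta_ko_r$ is the sum of the $o_r$ terms $w_{ir}+\theta_k$. By convexity and $a_{rk}o_r^k\le c_r(o_r)$,
\begin{align*}
A_k&\le\sum_{i\in N}\sum_{r\in S_i^*}(w_{ir}+\theta_k)^{k+1}c_r(o_r)\\
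&\le\sum_{i\in N}\sum_{r\in S_i^*}\big(w_{ir}^{k+1}+\theta_k^{k+1}+2^{k+1}\theta_kw_{ir}\big)\,c_r(o_r).
\end{align*}
The second step bounds the mixed binomial terms using $w_{ir},\theta_k\le1$.

Players with $c_i(S^*)=0$ contribute nothing. For every other player, $f_i$, $w_i$ and the vector $(c_r(o_r)/c_i(S^*))_{r\in S_i^*}$ form a type. Hence $A_g\le(\Lambda(\theta_*)+2^{g+1}\theta_*)\,\OPT$. For $k<g$, inequality~\eqref{e-D} and $\theta_k^{k+1}=1/D$ give $A_k\le(2+2^{k+1})\,\OPT$.

We have $\gamma\,\theta_*^{-g}\Lambda(\theta_*)=\rho$ and $\theta_*^{1-g}\le(2D)^{(g-1)/(g+1)}$ by Lemma~\ref{l-rho}. For $k<g$ we have $\theta_k^{-k}\le D^{(g-1)/g}$. Altogether,
\[
\cost(S)+\Delta(S)\le\big(\beta\rho+C\,D^{\frac{g-1}g}\big)\,\OPT
\]
for a constant $C$ that depends only on $g$ and $\epsilon$. Since $\rho\ge\gamma D^{g/(g+1)}$ and $\frac{g-1}g<\frac g{g+1}$, the factor is at most $(1+\epsilon)\rho$ for large $D$.
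\end{proof}

\subsection{Proof of Lemma~\ref{l-gadget}}
\begin{proof}
We use the hardness of regular label cover~\cite{ALMSS98,FE98,RA98}. For every $\xi>0$ there are finite label sets $A_V,A_U$, integers $t',t$, and a polynomial-time reduction with the following properties. It maps a 3-CNF formula $\varphi$ to a bipartite graph $(V,U,E)$ and maps $\pi_{vu}:A_V\to A_U$ for $vu\in E$. Each $v\in V$ has $t'$ neighbors and each $u\in U$ has $t$ neighbors. A labeling satisfies the edge $vu$ if $\pi_{vu}$ maps the label of $v$ to the label of $u$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\xi$ fraction of them.

The resources of $G(h)$ are the pairs $(u,z)$ with $u\in U$ and $z:A_U\to\mathbb{Z}_{g+1}$. Each $v\in V$ gets $h/t$ heavy roles. They have one option for each label $a\in A_V$, namely
\[
\{(u,z)\mid vu\in E,\ z(\pi_{vu}(a))\ne0\}.
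\]
This set has size $m=t'g(g+1)^{|A_U|-1}$. For each $u$ and each coset $\{z+j\one\mid j\in\mathbb{Z}_{g+1}\}$ there is one light role, whose options are the $g+1$ resources $(u,z+j\one)$. Thus $\nu=|U|(g+1)^{|A_U|-1}$. The number of heavy roles is $|V|h/t=|U|h/t'=\nu gh/m$, as required.

(i) Let the heavy roles follow a labeling that satisfies all edges, and let $a_u$ be the label of $u$. The resource $(u,z)$ carries $h$ heavy roles if $z(a_u)\ne0$, and none otherwise. Each coset contains one resource of the second kind, and its light role picks that resource.

(ii) Fix any choice of options. There are $h$ heavy roles at the neighbors of $u$. Let $\mu_u(a)$ be the fraction of them whose label is mapped to $a\in A_U$. Give each $v$ the label of a uniformly random one of its roles, and independently give each $u$ a label drawn from $\mu_u$. The expected fraction of satisfied edges is $\mathbb{E}_u\sum_a\mu_u(a)^2$, so this quantity is at most $\xi$.

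The number of heavy roles on $(u,z)$ is $h\cdot X(u,z)$, where
\[
X(u,z)=\sum_{a:\,z(a)\ne0}\mu_u(a).
\]
For fixed $u$ and uniformly random $z$, this has mean $\frac g{g+1}$ and variance at most $\sum_a\mu_u(a)^2$. Hence the average of $|X-\frac g{g+1}|$ over all resources is at most $\sqrt\xi$.

The light roles pick distinct resources, and these make up a $\frac1{g+1}$ fraction of all resources. The average of $X$ over them is therefore at least $\frac g{g+1}-(g+1)\sqrt\xi$. For sufficiently small $\xi$, Jensen's inequality gives (ii).
\end{proof}

\section{Example Values for the Approximation Factors}

The table lists the leading terms, as $d\to\infty$, for $L_p$ norms with largest exponent $q$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c||c|c|}
\hline
$g$ & $q$ & without taxes ($D^g$) & local tax and NP-hardness ($\rho$)\\
\hline
1 & 2 & $d^{1/2}$ & $0.354\,d^{1/4}$\\
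1 & $\infty$ & $d$ & $0.500\,d^{1/2}$\\
\hline
2 & 2 & $d$ & $0.204\,d^{1/3}$\\
2 & $\infty$ & $d^2$ & $0.280\,d^{2/3}$\\
\hline
4 & 2 & $d^2$ & $0.105\,d^{2/5}$\\
4 & $\infty$ & $d^4$ & $0.135\,d^{4/5}$\\
\hline
\end{tabular}
\end{center}

\end{document}
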